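# A hybrid method for nonlinear systems can fail where Newton's method and coordinate search both succeed

Claude

*Autonomous unpublished manuscript*

Gasparo's $H$-method solves $F(x)=0$ by nonmonotone finite-difference Newton steps and resorts to coordinate search when a bounded number of bisections fails. Its convergence theorem assumes a nonsingular Jacobian. Suppose instead that the merit function has bounded level sets, only nondegenerate critical points, and no local minimizers other than roots. We show that the hybrid can then be much worse than both methods from which it is built.

In the plane we construct a smooth system on which the $H$-method converges to a saddle from every point outside two arbitrarily thin strips, for every memory length and initial mesh size. Newton's method with unrestricted monotone backtracking finds a root from all these points, and coordinate search finds one from almost every point. In dimension at least five, with a ball and an initial mesh size prescribed, the same reversal occurs on all of the ball except a set of arbitrarily small measure, and it survives all small $C^2$ perturbations of the system. In the plane such stability is impossible. To prove this, we show that planar coordinate search avoids the nondegenerate saddles of a $C^3$ function from almost every starting point.

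*Keywords*: Nonlinear systems; hybrid methods; nonmonotone line-search; coordinate search; saddle points; convergence domain

## 1 INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ have Jacobian $J$. Global methods for the system

$$F(x)=0 \tag{1}$$

usually measure progress by the merit function $M(x)=\frac12\|F(x)\|^2$. Newton's method with a line-search on $M$ can stall near singularities of $J$ [5], and a classical remedy is to pair it with a slower and safer method [4,11]. The $H$-method of Gasparo [7] pairs finite-difference Newton steps, accepted by the nonmonotone rule of [8], with coordinate search on the same stencil. Its purpose is to enlarge the convergence domain. Theorem 2.1 of [7] proves convergence to a root when the initial level set is bounded and $J$ is nonsingular on a convex neighbourhood of it.

Under that hypothesis, however, line-search Newton and coordinate search each converge on their own. The hybrid can gain something only when $J$ has singularities, so it is natural to ask how far the theorem extends to that case. Local minimizers of $M$ that are not roots must be excluded, and we are led to the following assumptions:

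B1) $F$ is three times continuously differentiable and all level sets of $M$ are bounded;

B2) every critical point of $M$ is nondegenerate, and every local minimizer of $M$ is a root of (1).

We call the critical points that are not roots *saddles*.

Assumptions of this kind give convergence from almost every starting point for gradient and cyclic coordinate descent [9], for a finite-difference gradient method [6], and for a modified backtracking method [10]. Pattern search can converge to critical points that are not minimizers [1,3], but as far as we know the published examples use particular starting points. Second-order guarantees are available when dense sets of directions are used [2]. Schaeffer and McCalla [12] observed that a degenerate gradient step can map an open set into the stable set of a saddle. Our planar example uses the same idea, with a Newton step as the degenerate map.

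We prove that, under B1) and B2), combining the two methods can destroy the convergence that each has separately. This happens already for $n=2$, from all starting points outside two thin strips (Theorem 4.1). For $n=2$ the failure can always be removed by an arbitrarily small perturbation of $F$ (Theorem 4.2). For $n\ge5$ it can occur on nearly all of a prescribed ball and resist every small perturbation (Theorem 5.2). We know of no earlier result of this kind for hybrids of Newton's method and direct search.

Section 2 describes the methods. Section 3 shows that planar coordinate search avoids saddles almost surely. Sections 4 and 5 contain the counterexamples. Throughout, $e_j$ is the $j$-th coordinate vector, $\|\cdot\|$ is the euclidean norm, and $C(x_0)=\{x:M(x)\le M(x_0)\}$.

## 2 THE THREE METHODS

We consider the method as defined in Section 2 of [7], in exact arithmetic. Its data are $x_0$, a mesh size $\varepsilon_0>0$, a number $\theta\in(0,1)$, and integers $B_\lambda\ge0$ and $q\ge0$. Let $R_k$ be the largest of $M(x_k),\dots,M(x_{k-\min(k,q)})$.

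### *H*-method, iteration $k$

For $\rho=\varepsilon_k$ and then for $\rho=-\varepsilon_k$, try the following two steps in order. The first success ends the iteration.

1. *NL step.* Form the matrix $H$ with columns $(F(x_k+\rho e_j)-F(x_k))/\rho$. If $H$ is invertible, put $d=-H^{-1}F(x_k)$ and look for the largest $\lambda\in\{1,\frac12,\dots,2^{-B_\lambda}\}$ with
$$M(x_k+\lambda d)\le(1-\theta\lambda)R_k. \tag{2}$$
If there is one, set $x_{k+1}=x_k+\lambda d$ and
$$\varepsilon_{k+1}=\min\{\varepsilon_k,\ \|x_{k+1}-x_k\|,\ \|F(x_{k+1})\|\}. \tag{3}$$
2. *DS step.* If the best of the points $x_k+\rho e_j$ has a smaller merit value than $x_k$, take it as $x_{k+1}$ and set $\varepsilon_{k+1}=\varepsilon_k$.

If all four attempts fail, halve $\varepsilon_k$ and start the iteration again.

A point at which the mesh size is halved is a *stall point*. A run stops if it reaches a root. A run that halves forever at one point is said to converge to that point. DS steps with $\rho>0$ are *forward*, and the others are *backward*.

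The *DS-method* is coordinate search, obtained by omitting the NL steps. The *N-method* is ordinary line-search Newton: it takes $d=-J(x_k)^{-1}F(x_k)$ and applies (2) with $q=0$ and no bound on the number of bisections.

The following facts are standard; compare [7,13].

LEMMA 2.1 *Let $F$ be twice continuously differentiable and let $C(x_0)$ be bounded.*

*(i) Unless it stops at a root, the DS-method has a stall point for each mesh size $2^{-m}\varepsilon_0$, and the accumulation points of the stall points are critical for $M$. If one of them is a root and the roots are isolated, the run converges to it.*

*(ii) If $J$ is nonsingular on $C(x_0)$, the DS-method and the N-method converge to a root.*

*(iii) Let $\gamma=1-\theta2^{-B_\lambda}$. In the $H$-method, all iterates from the $(j(q+1)+1)$-th NL step onward satisfy $M\le\gamma^{j+1}M(x_0)$. Under B1) and B2), a run with infinitely many NL steps converges to a root.*

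*Proof* (i) A fixed mesh has finitely many points in $C(x_0)$, and $\nabla M=O(\varepsilon)$ at a stall point with mesh size $\varepsilon$. If a root is an accumulation point, then $M(x_k)\to0$. Since the steps tend to zero, the run eventually stays near a single root.

(ii) For the DS-method this follows from (i). For the N-method, $\|d\|\le c\|F(x)\|$ and $M(x+\lambda d)\le(1-2\lambda+c\lambda^2)M(x)$ on $C(x_0)$ for some $c$. Hence the accepted $\lambda$ are bounded below, $M$ decreases geometrically, and the steps are summable.

(iii) The sequence $R_k$ is nonincreasing. After an NL step at iteration $k$, all later merit values are at most $\gamma R_k$. Thus $R_{k+q+1}\le\gamma R_k$, which gives the bound. With infinitely many NL steps, $F(x_k)\to0$, and $\varepsilon_k\to0$ by (3). By B2), $J$ is nonsingular at the roots, so the steps tend to zero and we conclude as in (i). □

For $n=1$, a saddle is a nondegenerate maximizer, and it has no nearby stall points when the mesh is fine. So B1) and B2) ensure that the $H$-method always finds a root, and a counterexample needs $n\ge2$.

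## 3 COORDINATE SEARCH IN THE PLANE

Call $w\in\mathbb R^2$ *typical* if the sequence $2^mw$ is dense modulo $\mathbb Z^2$ and $\operatorname{dist}(2^mw_j,\mathbb Z)\ge m^{-2}$ for $j=1,2$ and all large $m$. Almost every $w$ is typical, by the normality of almost all binary expansions and the Borel–Cantelli lemma.

THEOREM 3.1 *Let $x^*$ be a nondegenerate critical point of $f\in C^3(\mathbb R^2)$ that is not a local minimizer. Apply the DS-method to $f$, with any rule for choosing among the improving steps. If $(x_0-x^*)/\varepsilon_0$ is typical, then $x^*$ is not an accumulation point of the stall points.*

*Proof* Suppose that it is. Take $x^*=0$ and $f(0)=0$, so that $f\ge0$ along the run. Put $A=\nabla^2f(0)$ and $Q(u)=\frac12u^TAu$. Write the stall point with mesh size $\varepsilon^{(m)}=2^{-m}\varepsilon_0$ as $\varepsilon^{(m)}u^m$. Then $u^m\equiv2^mx_0/\varepsilon_0$ modulo $\mathbb Z^2$.

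*Step 1: passage to the quadratic form.* Since $A$ is nonsingular, Taylor's formula shows that the stall points in a small neighbourhood of $0$ satisfy

$$\|u^m\|\le K,\qquad |(Au^m)_j|\le\tfrac12A_{jj}+O(2^{-m}),$$

for a constant $K$. In particular $A_{jj}\ge0$. If $A_{11}=0$, then $A_{12}\ne0$ and $u^m_2=O(2^{-m})$ for infinitely many $m$, which contradicts typicality. The same holds for $A_{22}$. So both diagonal entries are positive and $\det A<0$.

It follows that neither component of $Au$ vanishes at a nonzero $u$ with $Q(u)=0$. Hence, for each $K'$, there is a $K''$ such that $Q(u)$ and $Q(u\pm e_j)$ cannot both lie in $[-1,K'+1]$ when $\|u\|\ge K''$.

If $\|u^m\|\le K$, the scaled path from $2u^m$ to $u^{m+1}$ has scaled function values in a fixed interval $[0,K']$. For large $m$ it therefore stays in a fixed ball, and so $\|u^{m+1}\|\le K$ again. By induction this holds for all large $m$.

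Define a *limit run* to be a sequence $v^0,v^1,\dots$ with two properties:

- $|(Av^m)_j|\le\frac12A_{jj}$ for all $m$ and $j$;
- $2v^m$ is joined to $v^{m+1}$, inside that fixed ball, by a self-avoiding path of steps $\pm e_j$ along which $Q$ is nonnegative and nonincreasing.

Only finitely many sequences of steps can form such a path. A diagonal argument and the density of $u^m$ modulo $\mathbb Z^2$ therefore give:

$$\text{for every } w\in\mathbb R^2 \text{ there is a limit run with } v^0\equiv w \pmod{\mathbb Z^2}. \tag{4}$$

For the same reason, any sequence of limit runs has a subsequence converging to a limit run. We show that (4) is false.

After reflecting and exchanging coordinates and rescaling $Q$, we have

$$2Q(v)=v_1^2/\alpha+v_2^2/\beta-2v_1v_2,\qquad \alpha\ge\beta>0,\quad\alpha\beta>1 .$$

Put $y_1=v_1-\alpha v_2$ and $y_2=v_2-\beta v_1$. A step $\pm e_j$ requires $\pm y_j\le-\frac12$, and each $v^m$ has $|y_1|,|y_2|\le\frac12$. Note that $\alpha>1$, and that $Q(v)<0$ if $y_1=0$ and $v\neq0$.

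*Step 2: the case $\beta\ge1$.* Let $v^0$ be an integer point. By the symmetry $v\mapsto-v$, assume $v^0_2\ge0$. If $v_2^0\ge1$, the bounds on $y_1$ and $y_2$ force $v^0_1=v^0_2$, and then $Q(v^0)<0$. So $v_2^0=0$, and hence $v^0=0$. By compactness, $v^0\equiv w$ implies $v^0=w$ for all small $w$. Choosing a small $w$ with $Q(w)<0$ contradicts (4).

*Step 3: the case $\beta<1$.* In the half-plane $v_2\ge0$ we have

$$y_2=-\beta y_1-(\alpha\beta-1)v_2\le-\beta y_1 .$$

Call a point of a path in this half-plane *protected* if it has $y_2<\frac12$ or was reached by a step $+e_2$. In the second case $y_2\le\frac12$. The step $-e_2$ is impossible at a protected point, because paths are self-avoiding. The other three steps lead to protected points, since $+e_1$ lowers $y_2$ and $-e_1$ ends with $y_1\ge-\frac12$. Thus no step $-e_2$ occurs after a protected point.

Suppose $v_2^m\ge1$. At $2v^m$ we have $y_2\le\beta<1$. If the path contains a step $-e_2$, then it starts with $y_2\ge\frac12$, hence with $y_1<-\frac12$, and only steps $+e_1$ precede that step. After it $y_2<0$, so the point is protected. Therefore

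$$v_2^{m+1}\ge2v_2^m-1,$$

and equality requires $y_1(v^m)\in[-\frac12,-\frac14)$. Since limit runs are bounded, $v_2^m\le1$ always. By symmetry, $|v_2^m|\le1$.

If $v_2^0=1$, then $v_2^m=1$ and $y_1(v^m)\in[-\frac12,-\frac14)$ for all $m$, and $y_1(v^{m+1})\equiv2y_1(v^m)+\alpha$ modulo 1. For two such runs, the difference of the values of $y_1$ doubles exactly at each stage and stays below $\frac14$ in modulus. So it is zero. Hence there is at most one possible $v^0$ with $v^0_2=1$, and at most one with $v_2^0=-1$.

Choose $k\ge2$ so that neither of these is congruent to $(2^{-k},0)$. Then $v^0\equiv(2^{-k},0)$ implies $v^0=(2^{-k},0)$. By compactness, $v^0\equiv w$ implies $v^0=w$ for $w$ near that point. Take $w=2^{-k}(e_1+\zeta)$, where $\zeta$ is small and

$$\zeta_2>0,\qquad y_1(\zeta)<0,\qquad Q(\zeta)<0 .$$

No step is possible from $2^mw$ for $m<k$, so $2v^{k-1}=e_1+\zeta$. This point is protected and has $y_1>\frac12$, so the path must leave it. The step $-e_1$ would lead to $Q(\zeta)<0$. The only other possibility is $+e_2$, which gives $v_2^k\ge1+\zeta_2>1$. This contradiction completes the proof. □

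Together with Lemma 2.1(i), this gives the following result.

COROLLARY 3.2 *Let $n=2$ and let B1) and B2) hold. If $(x_0-x^*)/\varepsilon_0$ is typical for every saddle $x^*\in C(x_0)$, the DS-method converges to a root. For each $\varepsilon_0$, this is the case for almost every $x_0$.*

## 4 A PLANAR COUNTEREXAMPLE

Corollary 3.2 leaves a null set of bad starting points. We now make the Newton step send nearly the whole plane into that set. In this section points are written $x=(s,t)$.

THEOREM 4.1 *Let $\theta$, $B_\lambda$ and $\tau>0$ be given. There is a $C^\infty$ system in two unknowns that satisfies B1) and B2) and has the following properties for all $\varepsilon_0>0$ and $q\ge0$:*

*(a) the N-method converges to a root from every point with $|s|\ge\tau$;*

*(b) the DS-method converges to a root from almost every point;*

*(c) the $H$-method converges to a saddle from every point with $|s|\ge\tau$ and $|s+\varepsilon_0|\ge\tau$.*

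*Proof* Replacing $F(x)$ by $F(cx)/c$ rescales the iterates and mesh sizes of all three methods by $1/c$. It is therefore enough to treat one value of $\tau$. Fix $\tau\ge5$ with $(1-\theta)(\tau-1)^2\ge2$.

Let $\sigma>0$ be small, and put $\kappa=\sigma/2$ and $\Delta=(1-\sigma^2/2)/\sigma$. We require that $2^{-i}\Delta=\sqrt2-\sigma$ for some positive integer $i$. By continuity, this holds for arbitrarily small $\sigma$. Choose smooth functions $\chi$ and $\varphi$ such that:

- $\chi(s)=0$ and $\varphi(s)=1-s^2/2$ for $|s|\le3$;
- $\chi(s)=1$ and $\varphi(s)=s+\sigma$ for $|s|\ge\tau$;
- apart from $0$, the only critical point of $\varphi$ is a nondegenerate minimizer in $(3,\tau)$.

Define

$$F(s,t)=\kappa\big(2s-6t+2\sigma\chi(s),\ \varphi(s)\big).$$

In the global coordinates $(F_1,s)$ we have $M=\frac12F_1^2+\frac12\kappa^2\varphi(s)^2$. So B1) and B2) hold, with three roots and two saddles, and (b) follows from Corollary 3.2. The Jacobian is singular only where $\varphi'(s)=0$, and there $M\ge\kappa^2/2$.

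For $|s|\ge\tau$, the map $F$ agrees with an invertible affine map whose zero is $\bar x=(-\sigma,0)$. Also $\kappa^2\le\|F(\bar x)\|^2\le2\kappa^2$. By the choice of $\tau$,

$$M(\bar x)\le(1-\theta)M(s,t)\qquad\text{for }|s|\ge\tau. \tag{5}$$

(a) By (5), the first iterate is $\bar x$. The trial points from $\bar x$ have $s=-\sigma-\lambda\Delta$. For $\lambda\ge2^{1-i}$ we get $\varphi(s)\le-2$, and the point is rejected. For $\lambda=2^{-i}$ we get $s=-\sqrt2$ and $M\le2\kappa^2\sigma^2$. For small $\sigma$ this point is accepted and lies below the level $\kappa^2/2$. Lemma 2.1(ii) now applies.

(c) The first difference matrix is the matrix of the affine map. So the first iterate is $\bar x$, and by (3) all later mesh sizes $\varepsilon$ are at most $\|F(\bar x)\|\le\sigma$. Call a state *axial* if the current point is $(s,0)$ with $-\sigma\le s\le\varepsilon$. At $\bar x$ the state is axial. Near the origin,

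$$\kappa^{-2}M(s,t)=\tfrac12+\tfrac32s^2-12st+18t^2+\tfrac18s^4 .$$

From an axial state, a step along $e_1$ improves exactly when it lowers $|s|$. Moreover

$$M(s,\pm\varepsilon)-M(s,0)=6\kappa^2\varepsilon(3\varepsilon\mp2s).$$

The step $+e_2$ therefore never improves. The step $-e_2$ improves only if $s<-\frac32\varepsilon$, and then the forward step $+e_1$ is taken first. A stall requires $|s|\le\varepsilon/2$. So DS steps and halvings lead from axial states to axial states.

Now consider an NL attempt from an axial state. The second row of $H$ is $\kappa(-s-\rho/2,\,0)$, and $|s+\rho/2|\le2\sigma$. Either $H$ is singular or $|d_1|\ge1/(3\sigma)$. For small $\sigma$, every trial point thus has $|s|\ge\tau+1$. If such a point is accepted, its stencil lies in the affine region. By (5), the next iteration then returns to $\bar x$.

It follows that $M\ge\kappa^2/2$ throughout the run. By Lemma 2.1(iii) there are only finitely many NL steps. After the last one, all states are axial, $|s|$ is nonincreasing, and $|s|\le\varepsilon/2$ at every stall. The run converges to the saddle $(0,0)$. □

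This example depends on the Newton step landing exactly on a line. In the plane, some such coincidence is unavoidable.

THEOREM 4.2 *Let $n=2$, let B1) and B2) hold, and fix all data of the $H$-method, including $x_0$. There are smooth compactly supported maps $G$, of arbitrarily small $C^2$ norm, such that the $H$-method applied to $F+G$ converges to a root of $F+G$.*

*Proof* Let $D=\{x:\|F(x)\|\le\|F(x_0)\|+2\}$, and let $V$ be a closed ball containing $D$ in its interior. Let $\mathcal U$ be the set of smooth $G$ supported in $V$ with $C^2$ norm less than $\nu$. For small $\nu$, every $F+G$ with $G\in\mathcal U$ satisfies B1) and B2), its run stays in $D$, and its saddle values in $D$ have a common positive lower bound.

Suppose that none of these runs converges to a root. By Lemma 2.1, each has finitely many NL steps and then accumulates at a saddle. By Lemma 2.1(iii), the number of NL steps is bounded on $\mathcal U$. Choose $\tilde F=F+G$ for which this number is largest. Let $x_K$ be the iterate produced by its last NL step, with $K=0$ if there is none. Let $E$ be the finite set of points at which $\tilde F$ has been evaluated up to then.

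Let $z_1,\dots,z_p$ be the saddles of $\tilde F$ in $D$. Choose cutoff functions $\chi_i$ equal to 1 near $z_i$, whose supports are disjoint, lie in $V$, and meet $E$ at most in $z_i$. For small $a\in\mathbb R^2$ put

$$F_a(x)=\tilde F(x)+\sum_i\chi_i(x)\,a^T(x-z_i)\,\tilde F(z_i).$$

Then $F_a-F\in\mathcal U$ and $F_a=\tilde F$ on $E$. The run for $F_a$ therefore reaches the same $x_K$ and $\varepsilon_K$. By maximality it makes no further NL step, so it continues as a run of the DS-method.

The gradient of $\frac12\|F_a\|^2$ at $z_i$ is $\|\tilde F(z_i)\|^2a$. By the implicit function theorem, the perturbed saddle $z_i(a)$ depends on $a$ through a local diffeomorphism. For small $a$, there are no other saddles in $D$. Hence, for almost every small $a$, all the vectors $(x_K-z_i(a))/\varepsilon_K$ are typical. By Corollary 3.2 the run converges to a root, a contradiction. □

## 5 A STABLE COUNTEREXAMPLE

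A stable example needs a saddle that captures coordinate search from an open set, provided the mesh is fine enough. The rule (3) will supply the fine mesh, while coordinate search on its own will drop below the saddle with a coarse one.

LEMMA 5.1 *Let $n\ge5$. There are an invertible matrix $T$, a point $\bar u$ with $(T\bar u)_4=(T\bar u)_5>0$, a neighbourhood $\Sigma$ of $\bar u$, and constants $K,\omega>0$ with the following property. Put*

$$Q(u)=\tfrac12\sum_{i\ne4,5}(Tu)_i^2-\tfrac12(Tu)_4^2-\tfrac12(Tu)_5^2 .$$

*Let $f\in C^2$ satisfy $\nabla f(x^*)=0$. Suppose that, for some $\mu>0$, we have $\|\mu^{-1}\nabla^2f-\nabla^2Q\|\le\omega$ on the ball $\|x-x^*\|\le K\varepsilon$. Then the DS-method for $f$, started in $x^*+\varepsilon\Sigma$ with mesh size $\varepsilon$, evaluates $f$ only in that ball and converges to $x^*$.*

*Proof* Fix $\delta=10^{-6}$ and let $\eta>0$ be small. All constants in $O(\cdot)$ are absolute. Define the linear forms

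$$\begin{aligned}
z&=u_1+(1-\eta^2)u_2+(1-9\eta^2)u_3+(1+3\eta^2)u_4, & t&=z-\eta u_5,\\
r&=-\eta u_1+u_2+3u_3-u_4,\\
s_1&=-2\eta u_1+u_2+5u_4, & s_2&=-\eta u_1+4u_4,
\end{aligned}$$

and let $Tu=(t,\ \eta z,\ \eta r,\ \eta\sqrt\delta\,s_1,\ \eta\sqrt\delta\,s_2,\ u_6,\dots,u_n)$. In the first four variables, the common kernel of $r,s_1,s_2$ is spanned by $(12/\eta,9,2,3)$, where $z>0$. So $T$ is invertible. We also use

$$g=-\eta^2z,\qquad p=t-g,\qquad P=s_1-2r,\qquad U=s_2-s_1+r .$$

Let $\Sigma$ be the box

$$|t|\le2\eta,\qquad|g-1|\le8\eta,\qquad|r|,|P|,|U|\le40,\qquad|u_i|\le2\quad(i>5).$$

Let $\bar u$ have $g=P=1$ and $t=r=U=u_6=\dots=u_n=0$. Then $s_1=s_2=1$ at $\bar u$.

Write points as $x^*+\varepsilon u$. We show that a search with fixed mesh size that starts in $\Sigma$ remains in the bounded set

$$|t|,|g|\le2,\qquad|r|,|P|,|U|\le1000,\qquad|u_i|\le2\quad(i>5), \tag{6}$$

and stalls at a point $u$ with $2u\in\Sigma$. Halving the mesh size doubles $u$, so the lemma then follows by induction.

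Choose $K$ so that the ball of radius $K$ contains the set (6) and all its neighbours $u\pm e_j$. Put $\omega=\eta^3/K$. The *cost* of a step is the change it makes in $Q$. On (6), the cost differs by at most $\eta^3$ from the change in $f/(\mu\varepsilon^2)$. All estimates below are made while (6) holds, and they show that it is never violated.

*Step 1: the costs.* Call the forward steps $+e_1,\dots,+e_4$ *main steps*, of types 1 to 4. Expanding $Q$ shows that the main step of type $j$ costs

$$p+\tfrac12(1+\eta^2)+\eta^2\big[c_j+w_j(2p+1)+O(\eta)\big], \tag{7}$$

where $w=(0,-\frac12,-\frac92,\frac32)$ and

$$\begin{aligned}
c_1&=0, & c_2&=r-\delta\big(P+2r+\tfrac12\big),\\
c_3&=3r, & c_4&=2-r-\delta\big(9P+4U+14r+\tfrac{41}2\big).
\end{aligned}$$

For $j\le4$, the step $-e_j$ costs $-p+\frac12+O(\eta^2)$. The step $\pm e_5$ costs $\mp\eta t+\eta^2/2$.

The coordinates $i>5$ are decoupled from the others. They stay in $[-2,2]$ and lie in $[-1,1]$ at a stall, so we ignore their steps.

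*Step 2: there are many main steps.* The step $+e_5$ requires $t\ge0$, and $-e_5$ requires $t\le0$. A main step requires $p\le-\frac12+O(\eta^2)$. It raises $t$ by $1+O(\eta^2)$ and lowers $g$ by $\eta^2+O(\eta^4)$. As long as no step $-e_j$ with $j\le4$ occurs, induction gives

$$-2\eta\le t\le2,\qquad\tfrac12-4\eta\le g\le1+8\eta .$$

A backward step or a stall can occur only when no forward step improves. In that case $t\le\eta$ and $p\ge-\frac12-O(\eta^2)$. Then $p=t-g<0$, so the steps $-e_j$ with $j\le4$ indeed never occur.

At the stall we have $|t|\le\eta$ and $g=t-p\le\frac12+2\eta$. This gives the required bounds on $2t$ and $2g$. It also shows that at least $\eta^{-2}/3$ main steps are made before the stall.

Initially $p=-1+O(\eta)$, so the first step is a main step, and afterwards $p\ge-\frac12$. From then on $p\ge-\frac12-4\eta$. Indeed, only $+e_5$ lowers $p$, and its cost is at least $-2\eta$, so by (7) it can be chosen only when $p\ge-\frac12-3\eta$.

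Every later main step is therefore taken at $p=-\frac12+O(\eta)$. By (7), *its type minimizes $c_j$ up to $O(\eta)$.*

*Step 3: cycles of main steps.* Only main steps change $(r,P,U)$. The four types add, respectively,

$$(-\eta,0,0),\qquad(1,-1,0),\qquad(3,-6,3),\qquad(-1,7,-2).$$

On (6) the terms containing $\delta$ are less than $0.03$ in modulus. So the possible types are:

| $r<-0.1$ | $-0.1\le r\le0.1$ | $0.1<r<1.9$ | $1.9\le r\le2.1$ | $r>2.1$ |
|---|---|---|---|---|
| 3 | 1, 2 or 3 | 1 | 1 or 4 | 4 |

Say that the search is *at rest* when $0.1<r<1.9$. After the first main step, $|r|,|P|,|U|\le47$. By the table, rest is reached after $O(1/\eta)$ main steps, at most 50 of which are not of type 1. At that time $|P|\le400$ and $|U|\le200$.

From rest, steps of type 1 lower $r$ until a step of type 2 or 3 is taken. Since the preceding main step was of type 1, we have $\min(c_2,c_3)=O(\eta)$ at that moment. Below, $P$ and $U$ denote the values at that moment.

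If the type is 2, then $c_2\le O(\eta)$ and $r\ge-O(\eta)$. Hence $P\ge-1$, and the search is at rest after the step.

If the type is 3, then $r=O(\eta)$ and $c_2\ge-O(\eta)$, so $P\le0$. A step of type 4 follows. After it $r=2+O(\eta)$ and

$$c_4=-\delta\,(9P+4U+61.5)+O(\eta).$$

Rest is then reached with or without a second step of type 4. If $9P+4U\ge-61$, that step is taken at once. If $9P+4U\le-62$, it is not taken, because steps of type 1 raise $c_4$.

Each cycle from rest to rest thus has $O(1/\eta)$ main steps and one of three outcomes:

| Outcome | Change of $(P,U)$ | Possible only if |
|---|---|---|
| I | $(-1,0)$ | $P\ge-1$ |
| II | $(1,1)$ | $P\le0$ and $9P+4U<-61$ |
| III | $(8,-1)$ | $P\le0$ and $9P+4U>-62$ |

*Step 4: the cycles contract.* Within 400 cycles, $P$ enters the interval $[-2,8]$, which it never leaves at rest. Meanwhile $|U|\le600$.

From then on, at least one of any 11 consecutive cycles has outcome II or III, and such a cycle starts with $P\in[-2,0]$. Outcome II then requires $U<-10$, and outcome III requires $U>-16$. So $U$ enters $[-17,-9]$ after a bounded number of cycles and remains there at rest.

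The bounds (6) thus hold throughout. After $O(1/\eta)$ main steps we have $|r|,|P|,|U|\le20$, also within cycles. For small $\eta$, this happens before the stall, by Step 2. Hence $2u\in\Sigma$ at the stall. □

THEOREM 5.2 *Let $n\ge5$, and let $\theta$, $B_\lambda$, $\varepsilon_0$, a closed ball $V$ and $\tau>0$ be given. There are a $C^\infty$ system $F$ satisfying B1) and B2), a compact set $\Omega\subset V$ such that $V\setminus\Omega$ has measure less than $\tau$, and a number $\nu>0$ with the following property. If $\|\tilde F-F\|_{C^2(\mathbb R^n)}<\nu$, then, for the system $\tilde F$ and every $x_0\in\Omega$:*

*(a) the N-method converges to a root;*

*(b) the DS-method converges to a root;*

*(c) for every $q\ge0$, the $H$-method converges to a nondegenerate saddle.*

*Proof* Take $T$ and $\bar u$ from Lemma 5.1. Put $Y=\Gamma T$ and $y=Yx$. Choose $\Gamma$ so large that the ellipsoid $\|Yx\|<c$, where $c=1+2/\sqrt{1-\theta}$, has measure less than $\tau/2$. Let

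$$\Lambda=\max_V\|Yx\|+4,\qquad D=\{x:|y_i|\le\Lambda\text{ for all }i\}.$$

Choose $h=2^{-m}\varepsilon_0$ so small that, for every vector $a$,

$$\|a\pm hYe_j\|\ge\|a\|\ \text{ for all $j$ and both signs}\quad\Longrightarrow\quad\|a\|\le\tfrac14 . \tag{8}$$

This is possible because the left side says that $2|(Y^Ta)_j|\le h\|Ye_j\|^2$ for all $j$.

Let $Z$ be the finite set of points of $h\mathbb Z^n$ within distance $\varepsilon_0$ of the difference set $D-V$. Define

$$\Omega=\{x\in V:\ \|Yx\|\ge c,\ \ |(Y(x+\zeta))_i|\ge2b\ \text{ for all }\zeta\in Z\text{ and all }i\}.$$

For small $b\in(0,\frac12)$, the measure of $V\setminus\Omega$ is less than $\tau$.

Next take a small $\varepsilon>0$, and put

$$\bar x=\varepsilon\bar u,\qquad\bar y=Y\bar x,\qquad\sigma=\bar y_4=\bar y_5,\qquad\Delta=(1-\sigma^2/2)/\sigma .$$

We require that $2^{-l}\Delta=0.6$ for some positive integer $l$. This holds for arbitrarily small $\varepsilon$. Choose smooth functions $f_i$ such that:

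- $f_i(s)=s-\bar y_i$ for $|s|\ge b$;
- for $i\ne4,5$, we have $f_i(s)=s$ for $|s|\le b/2$, and $f_i'>0$ everywhere;
- for $i=4,5$, we have $f_i(s)=1-s^2/2$ for $|s|\le b/2$, and the only other critical point of $f_i$ is a nondegenerate minimizer with value $-1$.

Set $F_i(x)=\kappa f_i(y_i)$, where $\kappa>0$ is fixed by the condition $\|F(\bar x)\|=\varepsilon$. Note that $\|F(\bar x)\|^2/\kappa^2\to2$ as $\varepsilon\to0$.

In the coordinates $y$ the merit function is separable, and B1) and B2) follow at once. The origin is a saddle with Hessian $\kappa^2\Gamma^2\nabla^2Q$. The Jacobian is singular only where $M\ge\kappa^2/2$.

We fix $\varepsilon$ small enough for the estimates below, and then choose $\nu$. Let $\tilde M=\frac12\|\tilde F\|^2$. For small $\nu$, the Jacobian of $\tilde F$ is nonsingular on $\{\tilde M\le0.4\kappa^2\}$. By Lemma 2.1(ii), the N-method and the DS-method succeed once they enter this set. Also, every point outside $D$ has a larger value of $\tilde M$ than every point of $\Omega$.

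Near $x_0\in\Omega$, and at the points $x_0+\zeta$ with $\zeta\in Z$, we have $F(x)=\kappa Y(x-\bar x)$. By the choice of $c$, the point $\bar x$ satisfies (2) with $\lambda=1$, with a margin that is uniform on $\Omega$. So the N-method and the $H$-method both start with a full Newton step. As $\nu\to0$, the resulting point $x_1$ tends to $\bar x$, uniformly on $\Omega$.

(a) For the unperturbed system, the trial point from $\bar x$ has $y_4=y_5=\sigma+\lambda\Delta$, and $y_i=(1-\lambda)\bar y_i$ for the other $i$. For $\lambda\ge2^{-l}$, therefore,

$$M=\kappa^2\big(\lambda^2\Delta^2+O(\varepsilon^2)\big),\qquad\text{while}\qquad M(\bar x)=\kappa^2\big(1+O(\varepsilon^2)\big).$$

Every $\lambda\ge2^{1-l}$ gives $M\ge1.44\kappa^2$ and is rejected. The value $\lambda=2^{-l}$ gives $M<0.37\kappa^2$ and is accepted, since $\theta2^{-l}$ is small. These finitely many strict inequalities persist for small $\nu$, which proves (a).

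(b) Consider the stall point $x$ with mesh size $h$. It lies in $D$, and it belongs to $x_0+Z$ together with its $2n$ neighbours. So $F$ agrees with $\kappa Y(x-\bar x)$ on this stencil. For $\nu=0$, (8) gives $\|F(x)\|\le\kappa/4$. By compactness, $\|\tilde F(x)\|\le\kappa/2$ for small $\nu$, which proves (b).

(c) For small $\varepsilon$ and $\nu$, the rule (3) gives $\varepsilon_1=\|\tilde F(x_1)\|$, and this tends to $\varepsilon$ as $\nu\to0$. The function $\tilde M$ has a nondegenerate saddle $x^*$ that tends to $0$ as $\nu\to0$. Hence $(x_1-x^*)/\varepsilon_1\in\Sigma$.

On the ball $\|x-x^*\|\le K\varepsilon_1$ we have

$$\kappa^{-2}\Gamma^{-2}\nabla^2\tilde M=\nabla^2Q+O(\varepsilon^2)+o(1),$$

where the last term tends to zero with $\nu$. So Lemma 5.1 applies with $\mu=\kappa^2\Gamma^2$.

It remains to see that all further NL attempts fail. On that ball, $\tilde F_4\ge\kappa/2$ and $\|\nabla\tilde F_4\|\le C\kappa\varepsilon$ for small $\nu$, with $C$ independent of $\varepsilon$. The fourth row of any difference matrix formed there has norm at most $\sqrt n\,C\kappa\varepsilon$. So either $H$ is singular or

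$$\|d\|\ge\frac1{2\sqrt n\,C\varepsilon}.$$

For small $\varepsilon$, all trial points with $\lambda\ge2^{-B_\lambda}$ lie outside $D$. They violate (2), because $R_k\le\tilde M(x_0)$ for every $q$. From $x_1$ on, the $H$-method therefore coincides with the DS-method, and it converges to $x^*$ by Lemma 5.1. □

## 6 CONCLUSIONS AND PERSPECTIVES

The nonsingularity assumption in Theorem 2.1 of [7] cannot be replaced by B2) in general, even if convergence is asked only from a fixed positive fraction of the starting points in a ball. No choice of the memory length $q$ removes the failure in our examples.

The examples also locate its cause. A successful Newton step moves the iterate close to a saddle and, through (3), reduces the mesh size. The bound $B_\lambda$ then excludes the short Newton step that would escape. Coordinate search takes over in a state that it would almost never reach by itself in the planar example, and never reaches from $\Omega$ in the stable one.

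Stable failure under B1) and B2) is impossible for $n\le2$ and possible for $n\ge5$. We have not decided the cases $n=3$ and $n=4$. The saddle in Theorem 5.2 has two negative eigenvalues, and we do not know whether one would suffice. It would also be useful to know whether letting the number of bisections grow as the mesh is refined restores convergence from almost every starting point.

## *References*

[1] Abramson, M. A. (2005). Second-order behavior of pattern search. *SIAM J. Optim.*, **16**, 515–530.

[2] Abramson, M. A. and Audet, C. (2006). Convergence of mesh adaptive direct search to second-order stationary points. *SIAM J. Optim.*, **17**, 606–619.

[3] Audet, C. (2004). Convergence results for generalized pattern search algorithms are tight. *Optimization and Engineering*, **5**, 101–122.

[4] Bellavia, S., Gasparo, M. G. and Macconi, M. (1996). A Switching-Method for nonlinear systems. *J. Comput. Appl. Math.*, **71**, 83–93.

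[5] Byrd, R. H., Marazzi, M. and Nocedal, J. (2004). On the convergence of Newton iterations to non-stationary points. *Math. Programming*, **99**, 127–148.

[6] Flokas, L., Vlatakis-Gkaragkounis, E.-V. and Piliouras, G. (2019). Efficiently avoiding saddle points with zero order methods: No gradients required. arXiv:1910.13021.

[7] Gasparo, M. G. (2000). A nonmonotone hybrid method for nonlinear systems. *Optimization Methods and Software*, **13**, 79–94.

[8] Grippo, L., Lampariello, F. and Lucidi, S. (1986). A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.*, **23**, 707–716.

[9] Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2017). First-order methods almost always avoid saddle points. arXiv:1710.07406.

[10] Muşat, A.-A. and Boumal, N. (2025). Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

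[11] Polak, E. (1976). On the global stabilization of locally convergent algorithms. *Automatica*, **12**, 337–342.

[12] Schaeffer, H. and McCalla, S. G. (2019). Extending the step-size restriction for gradient descent to avoid strict saddle points. arXiv:1908.01753.

[13] Torczon, V. (1997). On the convergence of pattern search algorithms. *SIAM J. Optim.*, **7**, 1–25.
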